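# On minimizing sequences and the inconsistency of empirical k-centres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical $k$-centres are consistent if all minimizing sequences of the loss converge. We study the converse, for a convex, strictly increasing discrepancy on a separable Banach space $E$ whose closed balls are sequentially compact in some Hausdorff topology. We consider either the boundedly supported discrete laws whose masses have summable square roots or, if $E^*$ has type 2, all boundedly supported laws. For each $k\ge2$, consistency for all such laws with a unique $k$-centre is equivalent to the convergence of all their minimizing sequences. For rotund spaces and strictly convex discrepancies this gives a geometric characterization of consistency. The equivalence fails for $k=1$. There is a rotund renorming of $\ell_2$ in which Fréchet means are consistent for every law with a finite second moment, while for each $k\geq 2$ some bounded law has inconsistent $k$-means.

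## 1. PRELIMINARIES

### 1.1. Introduction

A $k$-centre of a probability measure $P$ on a normed space is a set $A$ of at most $k$ points that minimizes $\int\phi(d(x,A))P(dx)$. For $\phi(t)=t^2$ this is the $k$-means problem, and for $k=1$ its solution is the Fréchet mean.

Lember [12] proves the consistency of empirical $k$-centres in two steps. First, they almost surely form a minimizing sequence for the theoretical loss. Second, under a compactness condition and the Kadec–Klee property, every minimizing sequence has a convergent subsequence. The second step treats all minimizing sequences, although those produced by sampling are very special. We ask whether anything is lost here.

*If the empirical $k$-centres are consistent for every distribution, must all minimizing sequences converge?*

The answer depends on $k$. We keep the compactness condition of [12] and take $\phi$ convex and strictly increasing.

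For $k\ge2$ nothing is lost within two classes of distributions (Theorem 3.2). The first consists of the boundedly supported discrete laws with $\sum\sqrt{p_i}<\infty$, and needs no further assumption on the space. The second consists of all boundedly supported laws, provided the dual space has type 2. In either class, one divergent minimizing sequence for a law with a unique centre yields another law, with a unique $k$-centre, for which no choice of empirical $k$-centres is consistent, even in probability.

If the space is rotund and $\phi$ is strictly convex, consistency on either class is equivalent to a geometric condition that involves neither $k$ nor $\phi$ (Corollary 3.1). Among rotund renormings of $\ell_2$, this condition lies strictly between the Kadec–Klee property and midpoint local uniform rotundity.

For $k=1$ the answer is negative (Example 3.1). The reason for the difference is that a second centre can shelter small masses. They exert no pull on the first centre, but they become profitable once that centre has moved along a divergent minimizing sequence.

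The rest of Section 1 fixes the setting. Section 2 is deterministic, and turns a divergent minimizing sequence into ties between $k$-centres. Section 3 reviews earlier consistency results, shows how sampling breaks these ties, and gives the main theorems and three examples.

### 1.2. The Setting

Throughout, $E$ is a real separable Banach space satisfying the following condition from [12].

**B.** *There is a Hausdorff topology $\tau$ on $E$ in which every closed ball is sequentially compact.*

Separable duals, and in particular separable reflexive spaces, satisfy **B**. The condition implies that
$$b_n\xrightarrow{\tau}b\quad\Longrightarrow\quad\liminf_n\|x-b_n\|\ge\|x-b\|\quad\text{for all }x\in E.\tag{1}$$

The function $\phi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $\phi(0)=0$. It is therefore unbounded, superadditive, and Lipschitz on bounded intervals.

Let $\mathcal E_k$ be the family of nonempty sets of at most $k$ points, with the Hausdorff metric $h$. For a finite measure $P$ with support $T(P)$, put
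$$W(A,P)=\int\phi(d(x,A))P(dx),\qquad W_k(P)=\inf_{A\in\mathcal E_k}W(A,P).$$
The set of minimizers, or *$k$-centres*, is $\mathcal U_k(P)$. A sequence $\{A_n\}$ in $\mathcal E_k$ is *minimizing* if $W(A_n,P)\to W_k(P)$. We identify points with singletons and write $h(A,\mathcal U)=\inf_{B\in\mathcal U}h(A,B)$. For $a\in A$, let
$$S(a)=\{x:\|x-a\|<d(x,A\setminus\{a\})\}.$$

The empirical measure of $N$ independent observations from $P$ is $P_N$. The underlying probability space is complete. Distances such as $h(A,\mathcal U_k(P_N))$ are then measurable, since their strict sublevel sets in $E^N$ are projections of Borel sets.

In what follows, $\mathcal P$ is either one of two classes of probability measures:

- **(I)** the measures $\sum_ip_i\delta_{x_i}$ with bounded support and $\sum_i\sqrt{p_i}<\infty$;
- **(II)** all measures with bounded support, **provided that $E^*$ has type 2**.

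Case (II) covers every equivalent norm on $\ell_2$, or on $L_q[0,1]$ for $1<q\le2$. Both classes are stable under translations and under multiplication by bounded probability densities.

### 1.3. Known Facts

In **F1** and **F2**, $P$ is a probability measure with $|T(P)|\ge k$ and $\int\phi(\|x\|+r)P(dx)<\infty$ for all $r\geq0$.

**F1** [12, Lemmas 2.1, 2.2 and Corollaries 2.1, 2.2]. *Every minimizing sequence is bounded. It has a subsequence $A_n=\{a_1^n,\dots,a_k^n\}$ such that $a_i^n\xrightarrow{\tau}a_i$, where $A=\{a_1,\dots,a_k\}$ is a $k$-centre with $k$ distinct points. Moreover, $P(S(a_i))>0$ and*
$$\|x-a_i^n\|\to\|x-a_i\|\quad\text{for all }x\in T(P)\cap S(a_i).\tag{2}$$

**F2** [12, Lemma 3.1]. *Almost surely, every sequence $A_N\in\mathcal U_k(P_N)$ is minimizing for $P$.*

The last fact is the formula for the subdifferential of an integral [4, Theorem 2.7.2]. Put $\Phi(x)=\phi(\|x\|)$.

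**F3.** *Let $P$ have bounded support. Then $0\in\mathcal U_1(P)$ if and only if there is a weak\* measurable $g:E\to E^*$ such that $g(x)\in\partial\Phi(x)$ for $P$-a.e. $x$ and $\int g\,dP=0$ in the weak\* sense.*

For $x\neq0$, the set $\partial\Phi(x)$ consists of the products $wx^*$ with $w\in\partial\phi(\|x\|)$, $\|x^*\|=1$ and $\langle x^*,x\rangle=\|x\|$.

## 2. MINIMIZING SEQUENCES

### 2.1. Ill-posed Measures

**DEFINITION 2.1.** A probability measure with bounded support is *ill-posed* if it has exactly one 1-centre, and some minimizing sequence of points does not converge to it.

Translate an ill-posed $P$ so that its 1-centre is $0$. By **F1** it has a bounded minimizing sequence $\{u_n\}$ with
$$\inf_n\|u_n\|>0,\qquad u_n\xrightarrow{\tau}0,\qquad\|x-u_n\|\to\|x\|\ \text{ for }x\in T(P).\tag{3}$$

**LEMMA 2.1.** *Let $P$ have bounded support, and let $A_n$ and $A$ be as in **F1**. Assume that $\mathcal U_k(P)=\{A\}$, or that $E$ is rotund and $\phi$ is strictly convex. If $a_i^n\not\to a_i$, then $P'=P(\,\cdot\mid S(a_i))$ is ill-posed.*

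*Proof.* Let $A_b=(A\setminus\{a_i\})\cup\{b\}$. Outside $S(a_i)$ we have $d(x,A_b)\le d(x,A)$. Hence
$$0\le W(A_b,P)-W(A,P)\le P(S(a_i))\big(W(b,P')-W(a_i,P')\big).$$
So $a_i\in\mathcal U_1(P')$, and $A_b\in\mathcal U_k(P)$ for every $b\in\mathcal U_1(P')$. Under the first assumption this forces $b=a_i$. Under the second, $\Phi$ is strictly convex, which again gives uniqueness. By (2) and bounded convergence, $\{a_i^n\}$ is minimizing for $P'$. ∎

**DEFINITION 2.2.** A probability measure $\mu$ is *balanced* if there is a weak\* measurable map $x\mapsto x^*$ such that $\|x^*\|\le1$ and $\langle x^*,x\rangle=\|x\|$ for $\mu$-a.e. $x$, and $\int x^*\mu(dx)=0$.

The space $E$ has the *balanced Kadec–Klee property for $\mathcal P$* if, for every balanced $\mu\in\mathcal P$ and every sequence $\{u_n\}$,
$$\|x-u_n\|\to\|x\|\ \text{ for all }x\in T(\mu)\quad\Longrightarrow\quad u_n\to0.\tag{4}$$

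The measures $\frac12(\delta_x+\delta_{-x})$ are balanced. For them, (4) says that $\|x\pm u_n\|\to\|x\|$ implies $u_n\to0$. This is *midpoint local uniform rotundity* (MLUR); see [13].

**PROPOSITION 2.1.** *Let $E$ be rotund and $\phi$ strictly convex. Then $\mathcal P$ contains no ill-posed measure if and only if $E$ has the balanced Kadec–Klee property for $\mathcal P$.*

*Proof.* Let $P\in\mathcal P$ be ill-posed, with $\{u_n\}$ as in (3). Then $0\notin T(P)$, so $\|x\|$ lies between two positive constants on $T(P)$. Write the map from **F3** as $g(x)=w(x)x^*$, where $w=\|g\|$. Then $w$ also lies between two positive constants. The probability measure proportional to $wP$ is balanced, belongs to $\mathcal P$, and violates (4).

Conversely, let $\mu$ and $\{u_n\}$ violate (4). Then $\{u_n\}$ is bounded and $0\notin T(\mu)$. Put $w(x)=\phi'_+(\|x\|)$, and let $P\in\mathcal P$ be proportional to $w^{-1}\mu$. By **F3** with $g=wx^*$, the point $0$ is a 1-centre of $P$. It is unique by strict convexity, and $\{u_n\}$ is minimizing by bounded convergence. ∎

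### 2.2. The Second Centre

Until the end of the proof of Theorem 3.1, we fix $k\ge2$, an ill-posed $P\in\mathcal P$ with 1-centre $0$, and a minimizing sequence satisfying (3). Choose $R\ge1$ such that the closed ball $B(0,R)$ contains $T(P)$ and all $u_n$. By separability, we may pass to a subsequence for which
$$\psi(x)=\lim_n\|x-u_n\|$$
exists for every $x\in E$. The function $\psi$ is convex and continuous. By (1), $\|x\|\le\psi(x)\le\|x\|+R$.

**LEMMA 2.2.** *There are points $x$ of arbitrarily large norm with $\psi(x)>\|x\|$.*

*Proof.* Suppose that $\psi(x)=\|x\|$ whenever $\|x\|\ge M>0$. By convexity, $\psi(x)\le\max(\|x\|,M)$ for all $x$. Since also $\|x+u_n\|\to\psi(-x)$, we can choose $n_1<n_2<\cdots$ inductively so that
$$\Big\|\sum_{j\le m}\pm u_{n_j}\Big\|\le M+1-2^{-m}$$
for all $m$ and all signs. The series $\sum u_{n_j}$ is thus weakly unconditionally Cauchy, and it diverges. By the Bessaga–Pełczyński theorem [2], $E$ contains an isomorphic copy of $c_0$. By James' distortion theorem [11], there are $e_j\in E$ with
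$$\max|s_j|\le\Big\|\sum s_je_j\Big\|\le\tfrac32\max|s_j|$$
for all finite scalar sequences.

For $s\in\{-1,1\}^{\mathbb N}$, let $b_s$ be the $\tau$-limit of a subsequence of the sums $\sum_{j\le m}s_je_j$. By (1), $\|2s_je_j-b_s\|\le\frac32$ for every $j$. If $s_j\ne s_j'$, then $\|b_s-b_{s'}\|\ge4-3=1$. This contradicts the separability of $E$. ∎

We now find a point $c$, and points that prefer $c$ to $0$ but prefer $u_n$ to $c$.

**LEMMA 2.3.** *There are $c\in E$ with $\|c\|\ge10R$, a number $\eta\in(0,1]$ and a bounded sequence $\{y_n\}$ such that, with $y_n'=2c-y_n$ and for all large $n$,*
$$\|y_n-u_n\|+\eta\le\|y_n-c\|\le\|y_n\|-\eta,\qquad\|y_n'-c\|\le\|y_n'\|-\eta.\tag{5}$$

*Proof.* Take $x$ with $\|x\|\ge10R$ and $\psi(x)>\|x\|$. We have $\psi(0)\le R<\|x\|$ and $\psi(-2x)\ge2\|x\|>\psi(x)$. So there is $\lambda\in(1,3)$ with
$$\psi((1-\lambda)x)=\tfrac12\big(\|x\|+\psi(x)\big).$$
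Put $c=-\lambda x$ and $y_n=u_n-x$. Then
$$\|y_n-u_n\|=\|x\|,\qquad\|y_n-c\|\to\psi((1-\lambda)x),\qquad\|y_n\|\to\psi(x).$$
Also $\|y_n'\|\ge(2\lambda-1)\|x\|-R$ and $\|y_n'-c\|\le(\lambda-1)\|x\|+R$. Hence (5) holds with $\eta=\min\{1,(\psi(x)-\|x\|)/3\}$. ∎

We discard finitely many terms, so that (5) holds for all $n$.

### 2.3. Ties

Choose $L$ such that $B(0,L)$ contains $c$ and all $y_n,y_n'$. Put $c_1=0$ and $c_2=c$. If $k\ge3$, choose $c_3,\dots,c_k$ with norms and mutual distances at least $4L$. The points of $C=\{c_1,\dots,c_k\}$ are then at least $10R$ apart. Define
$$D_1=B(0,R),\qquad D_2=\{c\}\cup\{y_n,y_n':n\ge1\},\qquad D_i=\{c_i\}\quad(i\ge3).$$
By (5) and the choice of the $c_i$,
$$\|x-c_l\|\ge\|x-c_i\|+\eta\qquad\text{for }x\in D_i,\ l\ne i.\tag{6}$$
In particular, the $D_i$ are disjoint. Put
$$Q^{(0)}=\frac1k\Big(P+\sum_{i\ge2}\delta_{c_i}\Big),\qquad\sigma_n=\frac1k\big(\delta_{y_n}+\delta_{y_n'}-2\delta_c\big).$$
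Let $\mathcal Q$ be the set of finite sums $Q^{(0)}+\sum p_n\sigma_n$ with $p_n\ge0$ and $\sum p_n<\frac12$. These are probability measures with an atom at $c$. For a signed measure $\mu$, write
$$\Delta(A,\mu)=W(A,\mu)-W(C,\mu).$$

Let $Q\in\mathcal Q$. By convexity, $\Phi(y_n-b)+\Phi(y_n'-b)\ge2\Phi(y_n-c)$ for every $b$. Hence
$$\int_{D_2}\big(\Phi(x-b)-\Phi(x-c)\big)Q(dx)\ge Q(\{c\})\,\phi(\|b-c\|).\tag{7}$$

Call $A=\{a_1,\dots,a_k\}$ *regular for $Q$* if $d(x,A)=\|x-a_i\|$ for $Q$-a.e. $x\in D_i$ and each $i$. The loss of a regular set splits over the $D_i$. From $\mathcal U_1(P)=\{0\}$ and (7) we obtain
$$A\text{ regular for }Q,\quad A\ne C\quad\Longrightarrow\quad\Delta(A,Q)>0.\tag{8}$$

Call $A\in\mathcal E_k$ *near* if $h(A,C)<\eta/2$. A near set can be labelled so that $h(A,C)=\max_i\|a_i-c_i\|$. By (6), $a_i$ is then the closest point of $A$ to every $x\in D_i$.

**LEMMA 2.4.** $\mathcal U_k(Q^{(0)})=\{C\}$.

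*Proof.* Let $A\in\mathcal E_k$ satisfy $\Delta(A,Q^{(0)})\le0$. Then $kW(A,Q^{(0)})\le\phi(R)$. So $d(c_i,A)\le R$ for $i\ge2$, and $d(x,A)\le R$ for some $x\in D_1$. Hence $A=\{a_1,\dots,a_k\}$ with $\|a_i-c_i\|\le2R$. A point within $R$ of $c_i$ is within $3R$ of $a_i$, and at least $7R$ from the other points of $A$. Thus $A$ is regular for $Q^{(0)}$, and (8) gives $A=C$. ∎

The next lemma is the main step. Arbitrarily small masses, placed in the cell of $c$, create a rival to $C$ while $C$ stays optimal.

**LEMMA 2.5.** *Let $Q\in\mathcal Q$ satisfy $\mathcal U_k(Q)=\{C\}$, and let $\epsilon>0$. There are $n$ and $p\in(0,\epsilon)$ such that $Q^*=Q+p\sigma_n$ belongs to $\mathcal Q$, and $\mathcal U_k(Q^*)$ contains both $C$ and a set $A^*\ne C$.*

*Proof.* Decrease $\epsilon$ so that $Q+\epsilon\sigma_n\in\mathcal Q$ for all $n$. Let $B_n=\{u_n,c_2,\dots,c_k\}$. Then
$$k\Delta(B_n,Q)\le W(u_n,P)-W(0,P)\to0,\qquad k\Delta(B_n,\sigma_n)\le-\phi(\eta).$$
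The second inequality follows from (5) and superadditivity. Fix $n$ with $\Delta(B_n,Q+\epsilon\sigma_n)<0$.

The set of $t\in[0,\epsilon]$ for which $C\in\mathcal U_k(Q+t\sigma_n)$ is a closed interval, since $\Delta$ is linear in the measure. It contains $0$ but not $\epsilon$. Let $p$ be its right endpoint, and put $Q^*=Q+p\sigma_n$. Choose $t_j\downarrow p$ in $(p,\epsilon]$ and $A_j\in\mathcal E_k$ with
$$\Delta(A_j,Q+t_j\sigma_n)<0.\tag{9}$$

The masses of these measures at $c$ are bounded away from zero, so $d(c,A_j)$ is bounded. Hence $\Delta(A_j,\sigma_n)$ is bounded, and (9) shows that $\{A_j\}$ is minimizing for $Q^*$. By **F1** we may assume that it $\tau$-converges, point by point, to some $A^*\in\mathcal U_k(Q^*)$.

Suppose that $A^*=C$, and label $A_j$ so that $a_i^j\xrightarrow{\tau}c_i$. For $i\ge2$, the point $c_i$ is an atom of $Q^*$, so (2) gives $a_i^j\to c_i$ in norm. Applying (2) at a point of $T(P)$ gives $\|a_1^j\|\le3R$ for large $j$. Thus, for large $j$, the point $a_1^j$ is the closest point of $A_j$ to every $x\in D_1$.

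Now let $x\in D_i$, $i\ge2$, be one of the finitely many atoms of $Q+\epsilon\sigma_n$ outside $D_1$. By (1) and (6), for $l\ne i$,
$$\liminf_j\|x-a_l^j\|\ge\|x-c_i\|+\eta=\lim_j\|x-a_i^j\|+\eta.$$
So $A_j$ is regular for $Q+t_j\sigma_n$ when $j$ is large, and (8) contradicts (9). Therefore $A^*\ne C$. Since $Q$ has only one $k$-centre, $p>0$. ∎

## 3. EMPIRICAL K-CENTRES

### 3.1. Earlier Results

Consistency of $k$-centres was proved by Pollard [14] in Euclidean spaces and by Cuesta and Matrán [5] in uniformly convex spaces. Lember [12] proved it under **B** and the $\tau$-Kadec–Klee property. Jaffe derives consistency from the continuity of the set of centres as a function of the measure [9, 10]. His theorem on Fréchet means in infinite dimensions [10] also assumes a Kadec–Klee axiom. All these geometric conditions are sufficient ones. Examples 2.1–2.3 of [12] exhibit divergent minimizing sequences, but not divergent empirical centres.

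Blanchard, Jaffe and Zhivotovskiy [3] found a different gap between $k=1$ and $k\ge2$. On the real line, 2-means can be inconsistent for a law with finite mean and infinite variance. Their mechanism is the appearance of outliers, which bounded supports exclude.

Two ideas below have precedents. Ben-David, Pál and Simon [1] used the central limit theorem to show that sampling alternates between tied $k$-means solutions; see [8] for the effect of nearby ties on Fréchet means. Adding masses too small to be seen at earlier sample sizes is a familiar way of building one bad distribution, in the spirit of [6]. The summability condition in (I) is the Borisov–Durst condition [7].

### 3.2. Sampling from a Tie

Take a sample $X_1,\dots,X_N$ from a measure in $\mathcal Q$. Let $\mu_N$ be the restriction of its empirical measure to $D_1$, and put
$$\rho_N=\inf\{\|b\|:b\in\mathcal U_1(\mu_N)\}.$$
Every measure in $\mathcal Q$ restricts to $\mu=P/k$ on $D_1$, so the law of $\rho_N$ is the same for all of them. Let $\Lambda$ be a Lipschitz constant of $\phi$ on $[0,3L]$.

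**LEMMA 3.1.** *There are random variables $Z_N\ge0$ with $\mathbf EZ_N=O(N^{-1/2})$ such that, almost surely,*
$$W(0,\mu_N)-W_1(\mu_N)\le\rho_NZ_N.$$

*Proof.* If $\mu_N=0$, both sides vanish. Otherwise $\mathcal U_1(\mu_N)$ is a nonempty subset of $B(0,2R)$. Put $f_b(x)=\Phi(x)-\Phi(x-b)$. It suffices to show that $\int f_b\,d\mu_N\le\|b\|Z_N$ for $\|b\|\le2R$.

In case (I), we use $\int f_b\,d\mu\le0$ and $|f_b|\le\Lambda\|b\|$ on $D_1$. We can take
$$Z_N=\Lambda\sum_x|\mu_N(\{x\})-\mu(\{x\})|,$$
and then $\mathbf EZ_N\le\Lambda N^{-1/2}\sum_x\sqrt{\mu(\{x\})}$.

In case (II), let $g$ be given by **F3**, and set $g=0$ outside $D_1$. Almost everywhere on $D_1$ we have $\|g\|\le\Lambda$ and $f_b(x)\le\langle g(x),b\rangle$ for all $b$. So we can take
$$Z_N=\Big\|\frac1N\sum_{j\le N}g(X_j)\Big\|.$$
This is a supremum of centred averages over a countable subset of the unit ball of $E$. Symmetrization gives $\mathbf EZ_N\le2T_2\Lambda N^{-1/2}$, where $T_2$ is the type 2 constant of $E^*$. ∎

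Let $F_N\subset E^N$ be the set of samples whose empirical measure $\nu$ satisfies
$$W_k(\nu)<\inf\{W(A,\nu):A\text{ near}\}.$$
Both sides are upper semicontinuous in the sample, so $F_N$ is Borel. For a sample in $F_N$, no empirical $k$-centre is near.

**LEMMA 3.2.** *Suppose that $\rho_N\to0$ in probability, and let $Q^*$ be as in Lemma 2.5. Then $\liminf_N(Q^*)^{\otimes N}(F_N)\ge\frac12$.*

*Proof.* Put $f(x)=\phi(d(x,C))-\phi(d(x,A^*))$. Then $\int f\,dQ^*=0$, whereas $\int f\,dQ<0$. Since $Q\ll Q^*$, the function $f$ has positive, finite variance under $Q^*$. Hence $\sqrt N\int f\,dQ_N^*$ converges in law to a nondegenerate centred normal variable.

Let
$$G_N=W(C,Q_N^*)-\inf\{W(A,Q_N^*):A\text{ near}\}.$$
The sample belongs to $F_N$ whenever $\int f\,dQ_N^*>G_N$. So it is enough to prove that $\sqrt N\,G_N\to0$ in probability.

The loss of a near set splits over the $D_i$. Nothing can be gained on $D_i$ for $i\ge3$. The gain on $D_1$ is at most $\rho_NZ_N$. For $D_2$, put
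$$q=Q^*(\{c\}),\qquad Z_N'=\sum_{x\in D_2}|Q_N^*(\{x\})-Q^*(\{x\})|.$$
Since $Q^*$ has finitely many atoms in $D_2$, we have $\mathbf EZ_N'=O(N^{-1/2})$. By (7), moving $c$ by a distance $t\le1$ gains at most $\Lambda Z_N't-q\phi(t)$. This is positive only if $t<\phi^{-1}(\Lambda Z_N'/q)$. Consequently,
$$0\le G_N\le\rho_NZ_N+\Lambda Z_N'\,\phi^{-1}(\Lambda Z_N'/q).$$
Both terms are $o(N^{-1/2})$ in probability. ∎

### 3.3. Main Results

**THEOREM 3.1.** *Let $E$ satisfy **B**, let $\phi$ be convex and strictly increasing, and let $\mathcal P$ be the class (I) or (II). Suppose that $\mathcal P$ contains an ill-posed measure. Then for every $k\ge2$ there are $\epsilon>0$ and $Q\in\mathcal P$, with a unique $k$-centre $C$, such that*
$$\limsup_N\mathbf P\{h(C,\mathcal U_k(Q_N))\ge\epsilon\}>0.\tag{10}$$

*Proof.* We use the objects constructed above.

Suppose first that $\rho_N$ does not tend to $0$ in probability. Take $Q=Q^{(0)}$, whose only $k$-centre is $C$ by Lemma 2.4. Let $A\in\mathcal U_k(Q_N)$ be near. Replacing $a_1$ by $b$ changes the empirical loss by at most $W(b,\mu_N)-W(a_1,\mu_N)$. Hence $a_1\in\mathcal U_1(\mu_N)$, and $h(A,C)\ge\|a_1\|\ge\rho_N$. Thus $h(C,\mathcal U_k(Q_N))\ge\min(\rho_N,\eta/2)$, and (10) follows.

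Suppose now that $\rho_N\to0$ in probability. Put $N_0=\theta_0=1$. For $m\ge1$ we construct $Q^{(m)}\in\mathcal Q$, increasing integers $N_m$ and decreasing numbers $\theta_m>0$ such that
$$\Delta(\cdot,Q^{(m)})\ge\theta_m\Delta(\cdot,Q^{(0)})\ \text{ on }\mathcal E_k,\qquad(Q^{(m)})^{\otimes N_m}(F_{N_m})>\tfrac25.\tag{11}$$

The first inequality is trivial for $m=0$. If it holds for $m-1$, then $\mathcal U_k(Q^{(m-1)})=\{C\}$. Apply Lemma 2.5 to $Q^{(m-1)}$ with
$$\epsilon_m=\frac{2^{-m}\theta_{m-1}}{100N_{m-1}},$$
and let $Q^*$ be the resulting measure. By Lemma 3.2 there is $N_m>N_{m-1}$ with $(Q^*)^{\otimes N_m}(F_{N_m})>\frac25$. For small $s\in(0,1)$, the same inequality holds for
$$Q^{(m)}=(1-s)Q^*+sQ^{(m-1)}.$$
Since $\Delta(\cdot,Q^*)\ge0$, we obtain (11) with $\theta_m=s\theta_{m-1}$.

In the total variation norm, $\|Q^{(m)}-Q^{(m-1)}\|\le2\epsilon_m$. So $Q^{(m)}$ converges to a probability measure $Q$ with
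$$\|Q-Q^{(m)}\|\le\frac{2^{-m}\theta_m}{50N_m}.\tag{12}$$
The measure $Q$ is carried by the bounded set $\bigcup D_i$. The two masses added at step $m$ are at most $2^{-m}$. Hence $Q\in\mathcal P$.

Let $A\in\mathcal E_k$ with $A\ne C$. Let $M_A$ bound $|\phi(d(x,A))-\phi(d(x,C))|$ on $\bigcup D_i$. By (11) and (12),
$$\Delta(A,Q)\ge\theta_m\big(\Delta(A,Q^{(0)})-2^{-m}M_A\big).$$
By Lemma 2.4, this is positive for large $m$. So $\mathcal U_k(Q)=\{C\}$.

Finally,
$$Q^{\otimes N_m}(F_{N_m})\ge\tfrac25-N_m\|Q-Q^{(m)}\|>\tfrac13$$
for every $m\geq1$. This gives (10) with $\epsilon=\eta/2$. ∎

**THEOREM 3.2.** *Let $E$ satisfy **B**, let $\phi$ be convex and strictly increasing, and let $\mathcal P$ be the class (I) or (II). For each $k\ge2$ the following are equivalent.*

- **(a)** *$\mathcal P$ contains no ill-posed measure.*
- **(b)** *For every $P\in\mathcal P$ with a unique $k$-centre $A$, every minimizing sequence converges to $A$.*
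- **(c)** *For every such $P$, almost surely every sequence of empirical $k$-centres converges to $A$.*
- **(d)** *For every such $P$, $h(A,\mathcal U_k(P_N))\to0$ in probability.*

*If $E$ is rotund and $\phi$ is strictly convex, they are also equivalent to each of the following.*

- **(e)** *For every $P\in\mathcal P$ with $|T(P)|\ge k$, every minimizing sequence has a subsequence converging to a $k$-centre.*
- **(f)** *For every $P\in\mathcal P$ with $|T(P)|\ge k$,*
$$\sup_{A\in\mathcal U_k(P_N)}h(A,\mathcal U_k(P))\to0\quad\text{almost surely.}\tag{13}$$

*Proof.* A measure with fewer than $k$ support points has many $k$-centres. So **F1** and **F2** apply to all the measures in the statement.

Assume (a). The class $\mathcal P$ is stable under conditioning. By Lemma 2.1, the subsequences given by **F1** therefore converge in norm, both in the setting of (b) and in that of (e). This gives (e), and applying it to every subsequence gives (b).

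By **F2**, (b) implies (c), and (e) implies (f). Clearly (f) implies (c), and (c) implies (d). By Theorem 3.1, (d) implies (a). ∎

Only the last implication uses $k\ge2$. Together with Proposition 2.1, the theorem gives a geometric characterization.

**COROLLARY 3.1.** *Let $E$ be rotund and satisfy **B**, let $\phi$ be strictly convex, and let $k\ge2$. Then (13) holds for all $P\in\mathcal P$ with $|T(P)|\ge k$ if and only if $E$ has the balanced Kadec–Klee property for $\mathcal P$. In particular, this consistency statement depends neither on $k\ge2$ nor on the strictly convex $\phi$, and it forces $E$ to be MLUR.*

The necessity of MLUR needs no assumption on type, since class (I) suffices for it.

*Remark 3.1.* The restrictions in (I) and (II), other than boundedness, enter only through Lemma 3.1. We do not know whether Theorem 3.2 holds for all boundedly supported laws when $E^*$ does not have type 2. Nor do we know whether it holds for the class of all laws with finite loss.

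### 3.4. Three Renormings of Hilbert Space

Let $E=\mathbb R^d\oplus\ell_2$, with $d=1$ or $2$, and let $\tau$ be the weak topology. Let $\phi$ be strictly convex, for instance $\phi(t)=t^2$. Write $|\cdot|$ for the Euclidean norms and $\{e_n\}$ for the unit vectors of $\ell_2$. Put
$$\gamma(z)=\Big(\sum_j4^{-j}z_j^2\Big)^{1/2},\qquad K(s,z)=\big(|s|^2+\gamma(z)^2\big)^{1/2}.$$
Then $K$ is a rotund, weakly sequentially continuous norm. Adding a positive multiple of $K$ to an equivalent norm gives an equivalent rotund norm. This is a standard device for separating rotundity properties; compare Smith [15]. Smith also showed that MLUR does not imply the Kadec–Klee property [16].

**EXAMPLE 3.1.** *Theorem 3.2 fails for $k=1$.* On $\mathbb R\oplus\ell_2$, define
$$\|(s,z)\|=K(s,z)+\sum_{j\ge1}2^{-j}\max\big(|s|,\,|z|+j\gamma(z)\big).$$
Let $u_n=(s_n,z_n)$ be weakly null, with $|z_n|\to r>0$. Then
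$$\lim_n\|(s,z)-u_n\|=K(s,z)+\sum_{j\ge1}2^{-j}\max\big(|s|,\,\sqrt{|z|^2+r^2}+j\gamma(z)\big).\tag{14}$$
If $z\ne0$, then $j\gamma(z)>|s|$ for large $j$, so this limit exceeds $\|(s,z)\|$.

We claim that (13) holds with $k=1$ for every $P$ satisfying the integrability condition of Subsection 1.3.

Suppose first that $T(P)$ is not contained in a line $\mathbb R\times\{z_0\}$. Let a minimizing sequence converge weakly to a 1-centre $a$, as in **F1**. There is $x\in T(P)$ such that $x-a$ has a nonzero second component. By (2) and (14), the convergence holds in norm. Now **F2** gives (13).

Suppose next that $T(P)$ lies on such a line. Since $\|(s,z)\|>\|(s,0)\|$ for $z\ne0$, all empirical 1-centres lie on that line. There weak and norm convergence agree, so **F1** and **F2** again give (13).

On the other hand, (14) shows that $\|(1,0)\pm(0,e_n)\|\to\|(1,0)\|$. The space is not MLUR, so by Proposition 2.1 class (I) contains an ill-posed measure. By Theorem 3.1, for every $k\ge2$ some discrete law with bounded support and a unique $k$-centre satisfies (10).

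The remaining examples use the positive and negative parts $z^\pm$ of $z\in\ell_2$. If $z_n\to0$ weakly and $|z_n^\pm|\to r_\pm$, then
$$|(z-z_n)^\pm|^2\to|z^\pm|^2+r_\mp^2.\tag{15}$$
This is clear for finitely supported $z$, and follows in general by approximation.

**EXAMPLE 3.2.** *The Kadec–Klee property is not necessary for consistency on bounded laws.* On $\mathbb R\oplus\ell_2$, let
$$M(s,z)=\max\big(s+|z^+|,\,-s+|z^-|\big),\qquad\|\cdot\|=M+\tfrac12K.$$
The function $M$ is sublinear and even, and $M(s,z)\ge\max(|s|,|z|/2)$. So it is an equivalent norm. The vectors $(1,-e_n)$ converge weakly to $(1,0)$, and their norms converge to $\|(1,0)\|$. Hence the Kadec–Klee property fails.

Suppose that $P$ is ill-posed, with $u_n=(s_n,z_n)$ as in (3). After passing to a subsequence and, if necessary, reflecting in the origin, we may assume that $|z_n^\pm|\to r_\pm$ with $r_+>0$. Since $T(P)$ is bounded, (3) and (15) give $\kappa>0$ such that
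$$M(s,z)\ge-s+\sqrt{|z^-|^2+r_+^2}\ge-s+|z^-|+2\kappa\qquad\text{on }T(P).$$
Hence $M(s-\kappa,z)=M(s,z)-\kappa$ on $T(P)$. It follows that $\|x-(\kappa,0)\|\le\|x\|-\kappa/2$ for all $x\in T(P)$. This is impossible, because $0$ is a 1-centre. So there is no ill-posed measure, and (13) holds for every $k\geq1$ and every boundedly supported $P$ with $|T(P)|\ge k$.

**EXAMPLE 3.3.** *MLUR is not sufficient.* Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors with sum $0$, and put $m(s)=\max_i\langle v_i,s\rangle$. On $\mathbb R^2\oplus\ell_2$, let
$$M(s,z)=\max\big(m(s)+|z^+|,\,m(-s)+|z^-|\big),\qquad\|\cdot\|=M+K.$$

Suppose that $\|x\pm u_n\|\to\|x\|$, where $x=(s,z)$ and $u_n=(s_n,z_n)$. By rotundity, every weak cluster point of $\{u_n\}$ is $0$. Replacing $x$ by $-x$ if necessary, assume that $M(x)=m(s)+|z^+|$. Along any subsequence with $|z_n^\pm|\to r_\pm$, (15) gives
$$M(x)\ge m(s)+\sqrt{|z^+|^2+r_\pm^2}$$
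for both signs. So $r_+=r_-=0$, and the space is MLUR.

Now let $x_i=(v_i,0)$. The functionals $(s,z)\mapsto2\langle v_i,s\rangle$ have norm one, norm the points $x_i$, and sum to zero. Thus the uniform measure on $\{x_1,x_2,x_3\}$ is balanced. Since $m(v_i)=1$ and $m(-v_i)=\frac12$,
$$\|x_i-(0,e_n/2)\|\to\|x_i\|,\qquad i=1,2,3.$$
So (4) fails. By Proposition 2.1 and Theorem 3.1, for every $k\ge2$ some boundedly supported law has inconsistent empirical $k$-centres.
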